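# FAIR PRICES WITHOUT BOUNDARY ESTIMATES: A SHORT PROOF OF TERMINAL FAIRNESS FOR QUEUE-REGULARIZED PRICING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-regularized Random Shock Design (FRSD) pulls each price toward the market mean, clips it to leave room for exploration, and adds a random shock. Its main guarantee, due to Anonymous (2026), is that the mean squared disparity between group-average prices is $O(\tau+\log(eT)/T)$ at tolerance $\tau$, with almost-sure convergence to zero when $\tau=0$. The existing proof controls the effect of clipping by exponential concentration and derives a second bound for almost-sure convergence. We give a shorter proof that needs neither step. When group variation is measured around the best point of the clipping interval, clipping contributes a nonpositive term. One pathwise inequality then gives both conclusions, and the only probabilistic fact used is that the shocks have conditional mean zero. The constants become independent of the exploration exponent, and the mean-square bound extends to shocks of constant size.

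## 1 INTRODUCTION

A seller who randomizes prices to learn demand may also want different customer groups to be offered similar prices on average. The FRSD policy of Anonymous (2026) serves both aims. It records each group's past deviations from the market mean in a queue, and a longer queue holds that group's next price closer to the mean. The central result of that paper, its Theorem 3, bounds the resulting differences between group averages.

The delicate part of its proof concerns the price limits. Before adding a shock, FRSD clips the price to a smaller interval. The market mean can lie outside that interval, so even a very long queue need not bring the clipped price to the mean. The original analysis treats this discrepancy as an error. To show that the error is summable in mean square, it compares the market mean with a random walk, applies a Chernoff bound, and works out the asymptotics of the shock schedule.

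We avoid the error by changing the reference point. Our potential is the weighted squared distance from the group means to the best common price *inside the clipping interval*. That price is the clipped market mean, which is exactly where a long queue sends the pre-shock price. Clipping now enters the calculation with a favorable sign and can be discarded.

This note contributes the following.

1. We prove the full terminal-fairness theorem from one pathwise inequality, without concentration bounds or any external lemma.
2. The same proof removes the dependence of the constants on the exploration exponent. It also gives the mean-square bound for constant shocks, which the original argument excludes.
3. A separate short corollary gives a bound at all horizons simultaneously. At zero tolerance it yields the almost-sure rate $O(\sqrt{\log(eT)/T})$.

## 2 RELATED WORK

**Random shocks and fair pricing.** Random-shock pricing is due to Nambiar et al. (2019) and was studied as an experimental design by Simchi-Levi & Wang (2023). Xu et al. (2023) and Cohen et al. (2025) learn demand under other fairness requirements. The policy and theorem considered here belong to Anonymous (2026), whose Appendix E.7 is the only earlier proof we know. We keep three of its ideas: bounding the ridge predictions, tracking a weighted sum of squares of group means with a harmonic remainder, and telescoping the logarithm of each queue. Each is proved below. The new ingredient is the constrained reference point.

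**Running averages and projections.** Updating a sum of squares one observation at a time goes back at least to Welford (1962). Foster & Hart (2023, Propositions 1 and 2) apply this update within forecast bins and obtain the same kind of harmonic sum that appears here. Comparing successive minima at a common point is familiar from follow-the-leader analyses (Kalai & Vempala, 2005; Cesa-Bianchi & Lugosi, 2006). Using a nearest point to give a cross term the right sign is the device behind Blackwell's (1956) approachability theorem.

**Feedback and time-uniform guarantees.** Virtual queues are a standard way to enforce time-average constraints (Neely, 2010). Cano et al. (2026) steer running fairness measures for binary decisions by feedback on their current value, and analyze this by stochastic approximation. Our corollary uses the exponential-supermartingale method of Ville (1939), as developed by Howard et al. (2020).

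## 3 PROBLEM SETUP

Customers come from a finite set $G$ of groups. Customer $t$ reveals a group $g_t$ and a regressor $\phi_t$, which lists the context and group indicators. The seller offers a price $p_t\in I=[\underline p,\overline p]$ and sees demand
$$D_t=bp_t+\phi_t^\top\gamma+\varepsilon_t ,$$
where $b$ belongs to a known interval $[\underline b,\overline b]\subset(-\infty,0)$. Arrivals may depend on the past. Put $W=\overline p-\underline p$.

After $t$ arrivals, let $N_g(t)$ be the number from group $g$, let $\bar p_{g,t}$ be their average price, and let $\bar p_t$ be the average of all prices. The initial market mean $\bar p_0$ is any point of $I$, and $\bar p_{g,t}=\bar p_t$ whenever $N_g(t)=0$. The *terminal disparity* is
$$\Delta_T=\max_{g,g'\in G}|\bar p_{g,T}-\bar p_{g',T}| .$$
For a fixed $\pi_{\min}>0$, we say that *coverage holds at $T$* if $N_g(T)\ge\pi_{\min}T$ for every $g$.

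## 4 FRSD: POLICY AND ANALYSIS

The policy has a fairness weight $\lambda_f>0$, a tolerance $\tau\ge0$, and shock sizes $\delta_t=t^{-\alpha}$ with $0\le\alpha\le1/4$. The gaps and queues available at arrival $t$ are
$$h_{g,t}=|\bar p_{g,t-1}-\bar p_{t-1}|,\qquad Q_{g,t}=\max\{0,\;Q_{g,t-1}+h_{g,t}-\tau\},\qquad Q_{g,0}=0. \tag{1}$$
In particular, $Q_{g,1}=0$. Given estimates $\widehat b_t$ and $\widehat\gamma_t$, and writing $\widehat\mu_t=\phi_t^\top\widehat\gamma_t$, the seller computes
$$u_t=\arg\max_{p\in I}\left\{p(\widehat b_tp+\widehat\mu_t)-\lambda_fQ_{g_t,t}(p-\bar p_{t-1})^2\right\}. \tag{2}$$
It clips this price to $J_t=[\underline p+\delta_t,\overline p-\delta_t]$, assumed nonempty, and adds a shock:
$$\widetilde p_t=\operatorname{Proj}(u_t,J_t),\qquad p_t=\widetilde p_t+\xi_t,\qquad \xi_t\in\{-\delta_t,\delta_t\}. \tag{3}$$
After $n$ arrivals, the estimates are
$$\widehat b_{n+1}=\operatorname{Proj}\left(\frac{\sum_{s\le n}\xi_sD_s}{\sum_{s\le n}\delta_s^2},\,[\underline b,\overline b]\right),\qquad \widehat\gamma_{n+1}=V_n^{-1}\sum_{s\le n}\phi_s(D_s-\widehat b_{n+1}p_s), \tag{4}$$
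where $V_n=\Lambda+\sum_{s\le n}\phi_s\phi_s^\top$ for a fixed positive definite matrix $\Lambda$.

We work under three conditions.

- **(A1) Boundedness.** The coefficients, noise, and initial estimates are bounded by constants, $\widehat b_1\in[\underline b,\overline b]$, and $\|\phi_t\|\le L$.
- **(A2) Design.** For some fixed $\kappa>0$ and $n_0$, almost surely $\lambda_{\min}(V_n)\ge\kappa n$ whenever $n\ge n_0$.
- **(A3) Shocks.** Given the past and $(\phi_t,g_t)$, the two signs of $\xi_t$ are equally likely.

All three are among the hypotheses of Theorem 3 in Anonymous (2026). Its further conditions on the oracle prices and the noise distribution are not needed for fairness.

### 4.1 Price correction

The fairness argument uses only one property of the estimates and the revenue objective.

**Proposition 1 (Distance from the market mean).** *Assume (A1) and (A2), and put $q=|\overline b|/\lambda_f$. There is a constant $K$, independent of $t$, $\tau$, and $\alpha$, such that almost surely*
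$$|u_t-\bar p_{t-1}|\le\frac{K}{q+Q_{g_t,t}}\qquad\text{for all }t. \tag{5}$$

Appendix A.2 reads this off from the vertex of the quadratic in (2).

### 4.2 Terminal disparity

**Theorem 1 (Terminal price fairness).** *Assume (A1)–(A3). There are constants $C_1,C_2$, independent of $T$, $\tau$, and $\alpha$, such that whenever coverage holds at $T$ almost surely,*
$$\mathbb E[\Delta_T^2]\le C_1\tau+C_2\frac{\log(eT)}{T}. \tag{6}$$
*Thus the root-mean-square disparity at $\tau=0$ is $O(\sqrt{\log(eT)/T})$. If $\tau=0$ and $\alpha>0$, then almost surely $\Delta_T\to0$ along the horizons at which coverage holds.*

For $\alpha>0$, this is Theorem 3 of Anonymous (2026), with constants that are now uniform in $\alpha$. The proof, in Appendix A.3, follows the potential
$$\Phi_t=\min_{y\in J_t}F_t(y),\qquad F_t(y)=\sum_{g\in G}N_g(t)(\bar p_{g,t}-y)^2. \tag{7}$$
Because $\Phi_t$ is a minimum, we can hold the reference point fixed during an arrival and update a single group's term. Because the minimum is taken over $J_t$, clipping costs nothing. The intervals $J_t$ grow with $t$, which can only lower the minimum.

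The inequality obtained in that proof has a further consequence, shown in Appendix A.4.

**Corollary 1 (All horizons at once).** *Assume (A1)–(A3), and let $0<\rho<1$. With probability at least $1-\rho$, every $T$ at which coverage holds satisfies*
$$\Delta_T^2\le C_1\tau+C_2\frac{\log(eT)}{T}+\frac{4\log(1/\rho)}{\pi_{\min}T}.$$
*At $\tau=0$, almost surely $\Delta_T=O(\sqrt{\log(eT)/T})$ along these horizons, including when $\alpha=0$.*

## 5 DISCUSSION

The original potential is $B_t=F_t(\bar p_t)$. Ours equals $B_t+t\operatorname{dist}(\bar p_t,J_t)^2$, so it carries within itself the boundary effect that the original proof has to estimate. Table 1 shows what this changes.

**Table 1:** The two proofs compared. Numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| One arrival | Exact update with a moving market mean, (84) | One term changes at a fixed reference point |
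| Clipping | Nested-projection formula and an additive error, Proposition 2 and (88) | A nonpositive term is dropped |
| Accumulated boundary error | Random-walk comparison, Chernoff bound, asymptotics of two power sums, and summation of tails, (89) | Absent |
| Almost-sure convergence | A second bound on the potential, (92) | Read from the same inequality |
| Ridge bound, harmonic sum, and queue logarithm | Start of Appendix E.7 and (85)–(87) | Retained |

The shorter argument loses nothing quantitatively. Its explicit bound is equation (91) of the original with the boundary constant $C_\alpha$ deleted. That constant diverges as $\alpha\downarrow0$, which is why the original proof excludes constant shocks. Corollary 1 also improves the original almost-sure rate, which is $O(T^{-\alpha}+\sqrt{\log(eT)/T})$.

## 6 CONCLUSION

The boundary estimates in the analysis of FRSD come from measuring group variation around a point that the clipped price may be unable to reach. Restricting the reference point to the clipping interval removes them. Terminal fairness then follows by expanding one square and summing over arrivals.

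## AI USE STATEMENT

An AI model developed the argument and wrote this note. The proofs have not been checked in a proof assistant.

## A PROOFS AND ADDITIONAL RESULTS

Sections A.2 and A.3 together are the complete proof of Theorem 1. Section A.4 is needed only for the corollary.

### A.1 Notation and conventions

Let $\mathcal H_t$ be the $\sigma$-field generated by the past and $(\phi_t,g_t)$. Set $J_0=J_1$, so that $\Phi_0=0$ and $J_{t-1}\subseteq J_t$ for all $t\ge1$. All posted prices and their averages lie in $I$. Hence $h_{g,t}\le W$ and $Q_{g,T}\le WT$. Pathwise statements refer to the probability-one event on which (A1) and (A2) hold.

### A.2 Proof of Proposition 1

By (A1) and the projection of the slope estimate, the residuals $D_s-\widehat b_{n+1}p_s$ in (4) are bounded in absolute value by a constant $Y$. Using (A2) for $n\ge n_0$ and $V_n\succeq\Lambda$ otherwise,
$$\|\widehat\gamma_{n+1}\|\le\frac{nLY}{\lambda_{\min}(V_n)}\le LY\max\left\{\frac1\kappa,\frac{n_0}{\lambda_{\min}(\Lambda)}\right\}.$$
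So $\widehat\mu_t$ is uniformly bounded. With $m=\bar p_{t-1}$, the concave quadratic in (2) has its vertex at
$$m+\frac{\widehat b_tm+\widehat\mu_t/2}{|\widehat b_t|+\lambda_fQ_{g_t,t}} .$$
The numerator is bounded in absolute value by a constant, which we call $\lambda_fK$. The denominator is at least $\lambda_f(q+Q_{g_t,t})$. Finally, $u_t$ is the vertex clipped to $I$, and this clipping cannot increase its distance from $m\in I$. $\square$

### A.3 Proof of Theorem 1

**One arrival.** Fix $t$ and write
$$m=\bar p_{t-1},\qquad c=\operatorname{Proj}(m,J_t),\qquad a=\bar p_{g_t,t-1},\qquad n=N_{g_t}(t),\qquad d_t=a-c.$$
Since $F_{t-1}(y)=F_{t-1}(m)+(t-1)(y-m)^2$, the point $c$ minimizes $F_{t-1}$ over $J_t\supseteq J_{t-1}$. Thus $F_{t-1}(c)\le\Phi_{t-1}$, while $\Phi_t\le F_t(c)$.

From $F_{t-1}(c)$ to $F_t(c)$, only the arriving group's term changes. That group's mean moves from $a$ to $a+(p_t-a)/n$, also when $n=1$. Therefore
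$$\Phi_t-\Phi_{t-1}\le n\Big(d_t+\frac{p_t-a}{n}\Big)^2-(n-1)d_t^2=2d_t(p_t-c)-d_t^2+\frac{(p_t-a)^2}{n}. \tag{8}$$

Because $c$ is the point of $J_t$ nearest to $m$ and $\widetilde p_t\in J_t$, we have $(m-c)(\widetilde p_t-c)\le0$. Because clipping is 1-Lipschitz, $|\widetilde p_t-c|\le|u_t-m|$. Together with (5), these give
$$d_t(\widetilde p_t-c)\le(a-m)(\widetilde p_t-c)\le\frac{Kh_{g_t,t}}{q+Q_{g_t,t}}.$$
Substituting $p_t=\widetilde p_t+\xi_t$ into (8), we obtain
$$\Phi_t-\Phi_{t-1}\le\frac{2Kh_{g_t,t}}{q+Q_{g_t,t}}+\frac{W^2}{N_{g_t}(t)}+(2d_t\xi_t-d_t^2). \tag{9}$$

**Summing over arrivals.** By (1), $h_{g,t}\le\tau+Q_{g,t}-Q_{g,t-1}$. The inequality $1-1/x\le\log x$, valid for all $x>0$, then gives
$$0\le\frac{h_{g,t}}{q+Q_{g,t}}\le\frac\tau q+\log\frac{q+Q_{g,t}}{q+Q_{g,t-1}}.$$
Bound the first term of (9) by the sum of the corresponding terms over all groups, so that the logarithms telescope in $t$. The second term of (9) contributes one harmonic sum per group. With $R_T=\sum_{t\le T}(2d_t\xi_t-d_t^2)$, it follows that
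$$\Phi_T\le2K|G|\left\{\frac{\tau T}{q}+\log\Big(1+\frac{WT}{q}\Big)\right\}+|G|W^2\log(eT)+R_T. \tag{10}$$

**Terminal disparity.** Apply $(x-x')^2\le2(x-y)^2+2(x'-y)^2$ to two group means, with $y$ the minimizer defining $\Phi_T$. Under coverage this gives $\Delta_T^2\le2\Phi_T/(\pi_{\min}T)$. Since $\log(1+WT/q)\le(1+W/q)\log(eT)$, inequality (10) yields
$$\Delta_T^2\le C_1\tau+C_2\frac{\log(eT)}{T}+\frac{2R_T}{\pi_{\min}T}, \tag{11}$$
where
$$C_1=\frac{4K|G|}{q\,\pi_{\min}},\qquad C_2=\frac{2|G|\{2K(1+W/q)+W^2\}}{\pi_{\min}}.$$

Each $d_t$ is bounded and $\mathcal H_t$-measurable, so $\mathbb E[d_t\xi_t]=0$ by (A3). Hence $\mathbb E R_T\le0$, which proves (6).

Also, $2d_t\xi_t-d_t^2\le\xi_t^2=\delta_t^2$ on every path. If $\alpha>0$, then $R_T/T\le T^{-1}\sum_{t\le T}\delta_t^2\to0$, and (11) proves almost-sure convergence at $\tau=0$. $\square$

### A.4 Proof of Corollary 1

Ville's inequality states that a nonnegative supermartingale $(M_t)$ with $M_0=1$ satisfies $\Pr(\sup_tM_t\ge1/\rho)\le\rho$ (Ville, 1939). Since $\delta_t\le1$ and $\cosh x\le e^{x^2/2}$,
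$$\mathbb E\big[e^{d_t\xi_t-d_t^2/2}\mid\mathcal H_t\big]=\cosh(d_t\delta_t)\,e^{-d_t^2/2}\le1.$$
So $M_t=e^{R_t/2}$ is such a supermartingale, and $\sup_TR_T\le2\log(1/\rho)$ with probability at least $1-\rho$. Substitution into (11) proves the first claim. Letting $\rho\downarrow0$ shows that $\sup_TR_T<\infty$ almost surely, and (11) then gives the stated rate. $\square$
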